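# On the local convergence of a predictor–corrector algorithm with generic weights for non-monotone LCP

Claude

*Autonomous unpublished manuscript*

Ye and Anstreicher proved quadratic convergence of the predictor–corrector algorithm for the monotone linear complementarity problem (LCP) with a strictly complementary solution. We show that, for local convergence, monotonicity can be replaced by a generic choice of the weights that define the central path. For every LCP, and all positive weights outside an algebraic hypersurface, the part of the path with small gap consists of finitely many arcs (possibly none), which are analytic in the square root of the gap and end at solutions. Started with a small gap in a sufficiently narrow neighborhood of this path, the algorithm terminates at or converges to a solution. In the latter case the gap converges quadratically if and only if that solution is strictly complementary. With a third-order predictor it converges quadratically regardless. For $P_0$-matrices, bounded central paths have the same analyticity for all weights. If the level sets of the gap are also bounded, a safeguarded third-order algorithm drives the gap to zero quadratically from almost every strictly feasible point. An example shows that for general matrices the underlying estimates can fail at exceptional weights.

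*Key words:* Linear complementarity problem, non-monotone problem, $P_0$-matrix, weighted central path, quadratic convergence.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a pair $(x,s)$ with
$$s=Mx+q,\qquad (x,s)\ge 0,\qquad x^{\mathrm T}s=0 .$$
A pair satisfying the first two conditions is feasible, and strictly feasible if it is positive. Its gap is $x^{\mathrm T}s$, and we put $\mu=x^{\mathrm T}s/n$. A solution is strictly complementary if $x+s>0$. For a weight vector $w>0$, the $w$-central path is the set of strictly feasible pairs whose vector of products $(x_js_j)$ is a multiple of $w$. A sequence $\mu^k\to0$ converges Q-quadratically if $\mu^{k+1}=O((\mu^k)^2)$.

Interior-point algorithms are usually studied under one of three successively weaker assumptions.

(A1) $M$ is monotone: $u^{\mathrm T}Mu\ge0$ for all $u$.

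(A2) $M$ is sufficient. Equivalently [14, 26], there is $\kappa\ge0$ such that $u^{\mathrm T}Mu\ge-4\kappa\sum_j\max\{u_j(Mu)_j,0\}$ for all $u$.

(A3) $M$ is a $P_0$-matrix: all its principal minors are nonnegative.

Ye and Anstreicher [29] analyzed the predictor–corrector algorithm of [11, 19] under (A1). They showed that, if a strictly complementary solution exists, the predictor direction is $O(\mu)$ and the gap converges Q-quadratically. The solution need not be unique, so the Newton matrix may be singular in the limit. They also showed by example that strict complementarity cannot be dropped. We ask about their other main hypothesis: does fast local convergence depend on monotonicity at all?

Their proof uses it three times: to bound the scaled Newton direction, to determine the sizes of the variables [8], and to obtain a range identity that turns part of the direction into a least-squares solution. To our knowledge, the strongest later results for interior-point methods are the following.

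- Quadratic convergence holds under (A2) if a strictly complementary solution exists (Miao [17]).
- Without such a solution, the usual first-order methods are at best linear (Monteiro and Wright [21]), but superlinear methods exist under (A1) (Mizuno [18], Sturm [25]). Under (A2), a predictor of order $m$ gives Q-order $(m+1)/2$ (Stoer et al. [24], Potra and Stoer [22]).
- Under (A2), every variable on the central path has order $1$, $\sqrt\mu$ or $\mu$, and the path is analytic in $\sqrt\mu$ (see [10, 20, 23]).
- For nonconvex optimization problems, fast convergence is known under nonsingularity or second-order sufficiency conditions, which isolate the primal solution (e.g., [5, 28]).

There is a reason why the theory stops at (A2). Ma, Végh and Vladu [16] show that the matrices $I+DMD$, with $D$ positive diagonal, have uniformly bounded inverses exactly when $M$ is sufficient. Fast local convergence to non-isolated solutions of non-monotone problems is available from other kinds of methods, such as that of [6], which solves a linear program at each step.

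We show that the local theory holds for **every** $M$ and $q$, provided that $w$ avoids an algebraic hypersurface depending on $(M,q)$. This covers the three orders of magnitude, analyticity, the $O(\mu)$ estimate at strictly complementary limits, and the convergence rates above. No isolation, rank or second-order condition is imposed. From this point of view, the role of (A2) is to exclude exceptional weights.

For $P_0$-matrices we obtain more. Bounded central paths are analytic in $\sqrt\mu$ for all weights. If the level sets of the gap are bounded, a safeguarded higher-order algorithm is globally and quadratically convergent from almost every strictly feasible point. Our constants depend on the problem, and we claim no polynomial complexity bound; the LCP is NP-hard already under (A3) [14].

Sard's theorem has long been used to make homotopy paths smooth for $\mu>0$ [3, 13]. We apply it at $\mu=0$, to finitely many limiting problems, in the spirit of the asymptotic Sard theorem of [15]. These problems arise by sorting the variables into layers by size, a construction familiar from layered least squares [27] and tropical linear spaces [1]. The main observation is that a layer of any order other than $1$, $\sqrt\mu$ or $\mu$ gives the limiting problem a scaling symmetry, and so makes it singular.

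Section 2 describes the algorithm. Section 3 establishes the structure of the path and the estimates on the directions. Section 4 proves the convergence theorems, and Section 5 discusses the hypotheses.

## 2. The predictor–corrector algorithm

Write $z=(x,s)$, $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, and so on. Norms are Euclidean, $e$ is the all-ones vector, $\Omega$ is the set of strictly feasible points, and $\mathcal V=\{(u,Mu):u\in\mathbb R^n\}$. Put
$$\Phi(z)=Xs,\qquad \mu(z)=x^{\mathrm T}s/n,\qquad \omega(z)=\Phi(z)/\mu(z).$$
For $d=(d_x,d_s)$ we have $\Phi'(z)d=Sd_x+Xd_s$ and $\Phi(z+d)=\Phi(z)+\Phi'(z)d+\Phi(d)$.

Whenever the algorithm is discussed, $w$ is normalized so that $e^{\mathrm T}w=n$. Let $w_{\min}=\min_jw_j$, choose $0<\beta\le w_{\min}/4$, and define
$$\mathcal N_w(\alpha)=\{z\in\Omega:\ \|\omega(z)-w\|\le\alpha\}.$$
The Newton system is
$$\Phi'(z)d=\gamma\mu(z)w-\Phi(z),\qquad d\in\mathcal V. \tag{1}$$
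We measure its conditioning at $z\in\Omega$ by
$$\sigma(z)=\min\{\|a+b\|:\ (a,b)\in Z^{-1}\mathcal V,\ \|(a,b)\|=1\}.$$
The system is nonsingular exactly when $\sigma(z)>0$, and then
$$\|Z^{-1}d\|\le\|(XS)^{-1}\Phi'(z)d\|/\sigma(z)\qquad\text{for all }d\in\mathcal V. \tag{2}$$

We consider two predictor curves starting at $z$.

- The *affine predictor* is $z(\theta)=z+\theta d^{\mathrm p}$, where $d^{\mathrm p}$ solves (1) with $\gamma=0$. Here we put $\varphi(\theta)=1-\theta$.
- The *predictor of order* $m\ge2$, taken from [24, 25], is $z(\theta)=z+\sum_{i=1}^m\theta^id^i$. Here $\varphi(\theta)=(1-\theta)^2$, and the $d^i\in\mathcal V$ are uniquely determined by $\Phi(z(\theta))=\varphi(\theta)\Phi(z)+O(\theta^{m+1})$. They are found from $m$ systems with the matrix of (1).

An iteration starts from $z^k\in\mathcal N_w(\beta)$. Let $\bar\theta$ be the supremum of those $\theta\le1$ for which $z([0,\theta])\subset\mathcal N_w(2\beta)$, and let $\hat z^k$ minimize $\mu$ on $z([0,\bar\theta])$. Either $\hat z^k$ is a solution and we stop, or $\hat z^k\in\mathcal N_w(2\beta)$. In the second case we solve (1) at $\hat z^k$ with $\gamma=1$, obtain $d^{\mathrm c}$, and set $z^{k+1}=\hat z^k+d^{\mathrm c}$. We write $\mu^k=\mu(z^k)$ and $\hat\mu^k=\mu(\hat z^k)$.

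For the affine predictor, the inequality $ab\le(a+b)^2/4$ gives $\Phi(d^{\mathrm p})\le\Phi(z)/4$. Hence $\mu(z(\theta))$ decreases on $[0,1]$ and $\hat z^k=z(\bar\theta)$. With $w=e$ this is the algorithm of [29].

The next three lemmas are versions of standard estimates. They assume nothing about $M$.

**Lemma 2.1.** *Let $\Phi(z)=\nu w'+r$, where $\nu>0$, $w'\ge0$, $e^{\mathrm T}w'=n$ and $\|r\|\le\nu/2$. Then $|\mu(z)-\nu|\le\|r\|$ and $\|\omega(z)-w'\|\le4\sqrt n\,\|r\|/\nu$.*

**Proof.** We have $\mu(z)=\nu+e^{\mathrm T}r/n$ and $\omega(z)-w'=(r-w'e^{\mathrm T}r/n)/\mu(z)$. Now use $|e^{\mathrm T}r|\le\sqrt n\|r\|$ and $\|w'\|\le n$. □

A continuous curve in $\{s=Mx+q\}$ that starts in $\Omega$ remains in $\Omega$ as long as $\mu>0$ and $\|\omega-w\|\le2\beta$, since no product $x_js_j$ can vanish. We use this without further mention.

For either predictor, define
$$\delta(z)=\sup_{0<\theta\le1}\frac{\|\Phi(z(\theta))-\varphi(\theta)\Phi(z)\|}{\theta^2\mu(z)} .$$
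The vector in the numerator is a polynomial in $\theta$ divisible by $\theta^2$. Thus $\delta$ is finite and continuous wherever $\sigma>0$.

**Lemma 2.2.** *Let $z\in\mathcal N_w(\beta)$, $\sigma(z)>0$ and $\mu=\mu(z)$. If $\delta>0$ and $\delta\ge\delta(z)$, then the predicted point $\hat z$ satisfies*
$$\mu(\hat z)\le\frac{8\sqrt n\,\delta}{\beta}\,\mu\qquad\text{and}\qquad\mu(\hat z)\le\Big(1-\frac{\beta}{32\sqrt n\,(1+\delta)}\Big)\mu. \tag{3}$$

**Proof.** Put $b=\beta/(4\sqrt n)$, and let $\theta_*\in(0,1)$ solve $\delta\theta^2=b\varphi(\theta)$. For $\theta\le\theta_*$, apply Lemma 2.1 with $\nu=\varphi(\theta)\mu$ and $w'=\omega(z)$. It gives
$$z(\theta)\in\mathcal N_w(2\beta),\qquad \mu(z(\theta))\le(\varphi(\theta)+\delta\theta^2)\mu .$$
At $\theta_*$ the last bound is at most $2\delta\mu/b$, which is the first inequality. For the second, take $\theta=b/(4+4\delta)\le\frac12$. Then $\delta\theta^2\le b\theta/4\le b\varphi(\theta)$, so $\theta\le\theta_*$ and $\mu(z(\theta))\le(1-\theta/2)\mu$. □

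**Lemma 2.3.** *Let $\hat z\in\mathcal N_w(2\beta)$, $\hat\mu=\mu(\hat z)$ and $\sigma(\hat z)\ge\sigma_0>0$. Put $K=4/(\sigma_0w_{\min})$ and suppose that $4n^{3/2}K^2\beta\le1$. Then*
$$\|\hat Z^{-1}d^{\mathrm c}\|\le K\beta,\qquad\|\Phi(d^{\mathrm c})\|\le nK^2\beta^2\hat\mu\le\beta\hat\mu/(4\sqrt n). \tag{4}$$
*The segment from $\hat z$ to $\hat z+d^{\mathrm c}$ lies in $\mathcal N_w(2\beta)$ and ends in $\mathcal N_w(\beta)$. Along it, $|\mu-\hat\mu|\le nK^2\beta^2\hat\mu\le\hat\mu/2$.*

**Proof.** The first bound follows from (2), since $\omega(\hat z)\ge\frac12w_{\min}e$. The second follows from the first and $\hat x_j\hat s_j\le n\hat\mu$. For $0\le t\le1$,
$$\Phi(\hat z+td^{\mathrm c})=\hat\mu\big((1-t)\omega(\hat z)+tw\big)+t^2\Phi(d^{\mathrm c}). \tag{5}$$
Lemma 2.1 now gives the bound on $\mu$ and $\|\omega(\hat z+td^{\mathrm c})-w\|\le2\beta(1-t)+\beta t^2$. □

## 3. Technical results

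Unless stated otherwise, $M$ and $q$ are arbitrary. For any $w>0$, a *$w$-sequence* is a sequence $z^k\in\Omega$, together with positive numbers $\nu_k\to0$, such that $\Phi(z^k)/\nu_k\to w$. It is not assumed to be bounded. We call $w$ *regular* if $\liminf\sigma(z^k)>0$ for every $w$-sequence, and *exceptional* otherwise. Both properties are invariant under positive scaling of $w$.

Under (A2) every weight is regular. Indeed, for $(a,b)\in Z^{-1}\mathcal V$ and $\omega=\omega(z)$, (A2) gives $\sum\omega_ja_jb_j\ge-\kappa\sum\omega_j(a_j+b_j)^2$, and therefore
$$\sigma(z)^2\ge\frac{\min_j\omega_j}{(1+2\kappa)\max_j\omega_j}.$$
Our first aim is to show that almost every weight is regular for any matrix.

Consider the $(n+1)$-dimensional space
$$\mathcal L=\{(x,s,\tau)\in\mathbb R^{2n+1}:\ s=Mx+q\tau\}.$$
Let $\Pi=(E_1,\dots,E_p)$ be an ordered partition of the $2n+1$ coordinates into nonempty blocks, and let $I_i$ be the diagonal 0–1 matrix that projects onto $E_i$. Let $\mathcal F_i$ consist of the vectors of $\mathcal L$ that vanish on $E_{i+1},\dots,E_p$, so that $\mathcal F_0=\{0\}$ and $\mathcal F_p=\mathcal L$. Define
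$$\mathcal L^\Pi=I_1\mathcal F_1\oplus\dots\oplus I_p\mathcal F_p, \tag{6}$$
$$\mathcal A^\Pi=\{z:(z,1)\in\mathcal L^\Pi\},\qquad\mathcal V^\Pi=\{d:(d,0)\in\mathcal L^\Pi\}.$$

Choose matrices $U_i$ whose columns extend a basis of $\mathcal F_{i-1}$ to one of $\mathcal F_i$. The kernel of $I_i$ on $\mathcal F_i$ is $\mathcal F_{i-1}$, so the columns of $U^\Pi=[I_1U_1,\dots,I_pU_p]$ are a basis of $\mathcal L^\Pi$. Thus $\dim\mathcal L^\Pi=n+1$, and $\mathcal A^\Pi$ is either empty or an affine space of dimension $n$.

Given positive *scales* $\lambda_1,\dots,\lambda_p$, put $\Lambda=\sum\lambda_iI_i$. The columns of $U(\lambda)=\Lambda^{-1}[\lambda_1U_1,\dots,\lambda_pU_p]$ are a basis of $\Lambda^{-1}\mathcal L$, and
$$\lambda_i\Lambda^{-1}U_i=I_iU_i+\sum_{j<i}(\lambda_i/\lambda_j)I_jU_i. \tag{7}$$
Hence $U(\lambda)\to U^\Pi$, and $\Lambda^{-1}\mathcal L\to\mathcal L^\Pi$, when all ratios $\lambda_{i+1}/\lambda_i$ tend to zero.

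We call the coordinates $x_j$ and $s_j$ *partners*.

**Lemma 3.1.** *Every $w$-sequence has a subsequence for which there are an ordered partition $\Pi$, scales $\lambda^k$ and a vector $\bar z>0$ with the following properties.*

(i) *$\Lambda_k^{-1}(z^k,1)\to(\bar z,1)$ and $\Phi(\bar z)=w$.*

(ii) *Each block either has scale $1$, $\sqrt{\nu_k}$ or $\nu_k$, or belongs to a pair of distinct blocks $E,E'$, not containing $\tau$, such that $E'$ is the set of partners of $E$.*

(iii) *$\bar z\in\mathcal A^\Pi$, and $\sigma(z^k)$ converges. The limit is zero if and only if $\bar z$ is a critical point of $\Phi:\mathcal A^\Pi\to\mathbb R^n$.*

**Proof.** Pass to a subsequence on which the ratio of any two of the numbers $x_j^k$, $s_j^k$, $1$, $\sqrt{\nu_k}$, $\nu_k$ converges in $[0,\infty]$. Call two of them equivalent if the limit is finite and positive. Let the blocks of $\Pi$ be the equivalence classes of the coordinates of $(z^k,1)$, from largest to smallest.

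A block equivalent to $1$, $\sqrt{\nu_k}$ or $\nu_k$ receives that scale. Since $x_j^ks_j^k/\nu_k\to w_j>0$, two coordinates of $z^k$ are equivalent exactly when their partners are. If $E$ is any other block, it does not contain $\tau$, and its partners are not equivalent to $1$, $\sqrt{\nu_k}$ or $\nu_k$. They therefore form a block $E'$. Moreover $E'\ne E$, since otherwise $E$ would be equivalent to $\sqrt{\nu_k}$. For each such pair, take one coordinate in $E$ as the scale of $E$, and $\nu_k$ divided by it as the scale of $E'$. The scales of any two partners now have product $\nu_k$. This proves (i) and (ii).

By construction $\lambda^k_{i+1}/\lambda^k_i\to0$, so $\Lambda_k^{-1}\mathcal L\to\mathcal L^\Pi$ and $(\bar z,1)\in\mathcal L^\Pi$. In particular $\mathcal L^\Pi$ is transversal to the hyperplane $\tau=0$, so the intersections with this hyperplane also converge. Together with (i), this gives
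$$(Z^k)^{-1}\mathcal V\to\bar Z^{-1}\mathcal V^\Pi .$$
Thus $\sigma(z^k)$ tends to the minimum of $\|a+b\|$ over unit vectors $(a,b)\in\bar Z^{-1}\mathcal V^\Pi$. This minimum is zero exactly when $\Phi'(\bar z)d=0$ for some nonzero $d\in\mathcal V^\Pi$. □

**Theorem 3.2.** *For every $(M,q)$, there is a nonzero homogeneous real polynomial $R$, of degree at most $D_n=n2^n(2n+1)^{2n+1}$, that vanishes at every exceptional weight.*

**Proof.** If $w$ is exceptional, some $w$-sequence has $\sigma(z^k)\to0$. By Lemma 3.1, $w$ is a critical value of $\Phi$ on one of the spaces $\mathcal A^\Pi$. There are at most $(2n+1)^{2n+1}$ of them.

Fix a nonempty one and give it affine coordinates $c$. The set
$$\{(c,w)\in\mathbb C^{2n}:\ \Phi(c)=w,\ \det\Phi'(c)=0\}$$
is defined by $n$ equations of degree at most 2 and one of degree at most $n$. By Bézout's inequality, the sum of the degrees of its components is at most $n2^n$. Its projection to the $w$-space is constructible and, by Sard's theorem, has measure zero. The Zariski closure of the projection is therefore a proper subvariety.

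Linear projection does not increase the degree, and a proper subvariety lies in a hypersurface of no greater degree (see [9] for these facts). Taking a nonzero real or imaginary part, we obtain a real polynomial of degree at most $n2^n$ that vanishes at the real critical values.

Multiply these polynomials over all $\Pi$. The exceptional weights form a cone, so every homogeneous component of the product vanishes on them. Let $R$ be a nonzero component. □

Thus almost every weight is regular, also within the hyperplane $e^{\mathrm T}w=n$. If the $w_j$ are drawn independently and uniformly from a set of $H$ positive numbers, then $w$ is exceptional with probability at most $D_n/H$, by the Schwartz–Zippel lemma. So $O(n\log n)$ random bits per weight suffice, whatever the data.

**Lemma 3.3.** *If $w$ is regular, then every block in Lemma 3.1 has scale $1$, $\sqrt{\nu_k}$ or $\nu_k$.*

**Proof.** Suppose that there is a pair $E,E'$ as in Lemma 3.1(ii). Let $d$ equal $\bar z$ on $E$, $-\bar z$ on $E'$, and zero elsewhere. By (6), the projection of $(\bar z,1)$ onto any block belongs to $\mathcal L^\Pi$. Hence $d\in\mathcal V^\Pi$. Since $E'$ is the set of partners of $E$, we have $\Phi'(\bar z)d=0$. Lemma 3.1(iii) then gives $\sigma(z^k)\to0$, a contradiction. □

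For a partition $(B,J,N)$ of $\{1,\dots,n\}$, let $D(\rho)$ be the diagonal matrix that multiplies
$$(x_B,s_N)\text{ by }1,\qquad(x_J,s_J)\text{ by }\rho,\qquad(s_B,x_N)\text{ by }\rho^2 .$$

**Theorem 3.4.** *Let $w$ be regular. There are $\varepsilon,\sigma_0>0$ and a finite, possibly empty, family of maps*
$$\psi(\rho,w')=D(\rho)\zeta(\rho,w'),$$
*called branches. Each has its own partition $(B,J,N)$, and each $\zeta$ is positive and real analytic on a neighborhood of $\{|\rho|\le\varepsilon,\ \|w'-w\|\le\varepsilon\}$. For $\|w'-w\|\le\varepsilon$ they have the following properties.*

(i) *For $0<\rho\le\varepsilon$, the points $\psi(\rho,w')$ are distinct and are exactly the solutions in $\Omega$ of $\Phi(z)=\rho^2w'$. At each of them $\sigma\ge\sigma_0$.*

(ii) *The point $\psi(0,w')$ solves the LCP and does not depend on $w'_J$. It is strictly complementary if and only if $J=\emptyset$.*

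(iii) *If $J=\emptyset$, then $\psi$ is an analytic function of $(\rho^2,w')$.*

**Proof.** Call a partition $(B,J,N)$ together with a vector $\bar z>0$ an *end* if $D(\sqrt{\nu_k})^{-1}z^k\to\bar z$ for some $w$-sequence. By Lemmas 3.1 and 3.3, every $w$-sequence has a subsequence that produces an end.

For a sequence producing a given end, the partition $\Pi$ constructed in Lemma 3.1 consists of the nonempty sets among $\{\tau,x_B,s_N\}$, $\{x_J,s_J\}$ and $\{s_B,x_N\}$. By regularity, $\bar z$ is a nonsingular solution of $\Phi=w$ on $\mathcal A^\Pi$. A square polynomial system has finitely many nonsingular solutions, so there are finitely many ends.

Fix an end, and let $U(\rho)$ be the matrix $U(\lambda)$ for the scales $1,\rho,\rho^2$. By (7), it is a polynomial in $\rho$ with $U(0)=U^\Pi$, and it is a polynomial in $\rho^2$ if $J=\emptyset$. Consider the following system in $c\in\mathbb R^{n+1}$:
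$$\Phi(\zeta)=w',\quad\tau=1,\qquad\text{where }(\zeta,\tau)=U(\rho)c. \tag{8}$$
For $\rho>0$, its solutions correspond, through $z=D(\rho)\zeta$, to the points with $s=Mx+q$ and $\Phi(z)=\rho^2w'$. At $(\rho,w')=(0,w)$ it has a solution $\bar c$ with $\zeta=\bar z$. The Jacobian there is nonsingular, because a null vector would give a nonzero $d\in\mathcal V^\Pi$ with $\Phi'(\bar z)d=0$. The analytic implicit function theorem gives a solution $c(\rho,w')$ that is unique in a box around $\bar c$. This defines one branch for each end, and proves (iii).

We now prove (i) for small $\varepsilon$. Two branches with the same partition have different vectors $\bar z$. Two branches with different partitions have a coordinate of different order in $\rho$. So the points are distinct.

Suppose that for arbitrarily small $\varepsilon$ there were a solution on no branch. These solutions would form a $w$-sequence, and a subsequence would produce an end. Since $U(0)$ has full column rank, the corresponding vectors $c$ would converge to $\bar c$, contradicting local uniqueness. Likewise, if no $\sigma_0$ existed, we would obtain a $w$-sequence with $\sigma\to0$.

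Finally, $\psi(0,w')$ is a limit of feasible points, and its nonzero coordinates are exactly $x_B$ and $s_N$. At $\rho=0$, system (8) splits according to (6). The equations indexed by $J$ involve only the coefficients of the block $\{x_J,s_J\}$, and the other equations involve only the other coefficients. By local uniqueness, the latter coefficients do not depend on $w'_J$. This proves (ii). □

We can now extend the key estimate of Ye and Anstreicher [29, Theorem 3.6]. Let $w$ be regular and normalized, take $\varepsilon\le w_{\min}/2$, and put
$$\mathcal T=\{z\in\mathcal N_w(\varepsilon):\ \mu(z)\le\varepsilon^2\}.$$
Every $z\in\mathcal T$ equals $\psi(\sqrt{\mu(z)},\omega(z))$ for exactly one branch. In the next theorem the implied constants depend only on $M$, $q$, $w$ and $m$.

**Theorem 3.5.** *Let $w$ be regular, let $z\in\mathcal T$ lie on a branch with partition $(B,J,N)$, and let $\mu=\mu(z)$.*

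(i) *If $J=\emptyset$, then $\|d^{\mathrm p}\|=O(\mu)$, and the affine predictor has $\delta(z)=O(\mu)$.*

(ii) *In all cases $\|d^{\mathrm p}\|=O(\sqrt\mu)$, and the affine predictor has $\delta(z)=O(1)$. For $j\in J$, both $(d^{\mathrm p}_x)_j/x_j$ and $(d^{\mathrm p}_s)_j/s_j$ equal $-\frac12+O(\sqrt\mu)$.*

(iii) *The predictor of order $m$ has $\delta(z)=O(\mu^{(m-1)/2})$, and $\|z(\theta)-z\|=O(\sqrt\mu)$ for $0\le\theta\le1$.*

**Proof.** Put $\rho=\sqrt\mu$ and $w'=\omega(z)$. Differentiating $\Phi(\psi(\rho,w'))=\rho^2w'$ shows that
$$d^{\mathrm p}=-\tfrac12\rho\,\partial_\rho\psi(\rho,w').$$
For the affine predictor, $\delta(z)=\|\Phi(d^{\mathrm p})\|/\mu$. Parts (i) and (ii) follow from the form of $\psi$ in Theorem 3.4.

The curve $\theta\mapsto\psi((1-\theta)\rho,w')$ satisfies $\Phi=(1-\theta)^2\Phi(z)$ exactly. The predictor of order $m$ is therefore its Taylor polynomial of degree $m$ at $\theta=0$. The $i$th derivative of the curve is $O(\rho^i)$ on $[0,1]$. Hence $z(\theta)-z=O(\rho)$, and the two curves differ by $O((\theta\rho)^{m+1})$. Both are bounded, so their images under $\Phi$ also differ by $O((\theta\rho)^{m+1})$. This proves (iii). □

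Exceptional weights do occur for $P_0$-matrices. Take $s_1=1$, $s_2=x_1$ and $s_3=x_1+x_2-1$. The points with $x_1=\nu$, $x_2=1+\nu^{1/3}$ and $x_3=\nu/s_3$ form an $e$-sequence as $\nu\to0$, and $s_3$ has order $\nu^{1/3}$. So $e$ is exceptional by Lemma 3.3.

On the path itself, however, $P_0$-matrices need no genericity. The proof shows that all complex solutions of the path equations are real, a phenomenon known for linear programming [4]. It then uses the classical argument for the analyticity of eigenvalues of Hermitian families (see [12]).

**Theorem 3.6.** *Assume (A3), and let $w>0$ be arbitrary. Suppose that for all small $\nu>0$ there is $z_\nu\in\Omega$ with $\Phi(z_\nu)=\nu w$, and that $z_\nu$ stays bounded as $\nu\to0$. Then $z_\nu=f(\sqrt\nu)$ with $f$ analytic at $0$, and each coordinate of $z_\nu$ has exact order $1$, $\sqrt\nu$ or $\nu$. If $f(0)$ is strictly complementary, then $z_\nu$ is analytic in $\nu$ at $0$, and $\|d^{\mathrm p}\|=O(\nu)$ at $z_\nu$.*

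**Proof.** Expansion in principal minors shows that $\det(M+G)>0$ for every positive diagonal $G$. Let $\nu>0$, and let $z,z'$ be complex solutions of
$$s=Mx+q,\qquad\Phi(z)=\nu w, \tag{9}$$
such that every $x_jx_j'$ is real and positive. Then $s_j-s_j'=-\nu w_j(x_j-x_j')/(x_jx_j')$. So $(M+G)(x-x')=0$ for a positive diagonal $G$, and $z=z'$.

In particular, (9) has at most one positive solution. Taking $z'$ to be the complex conjugate of $z$ shows also that every complex solution of (9) is real.

By uniqueness, $\nu\mapsto z_\nu$ is semialgebraic. Since it is bounded, Puiseux's theorem gives an integer $l\ge1$ and a convergent series $F(t)=\sum_{k\ge0}F_kt^k$, with real coefficients, such that $z_\nu=F(\nu^{1/l})$. By analytic continuation, $F(t)$ solves (9) with $\nu=t^l$ for all small complex $t$.

Let $\xi=\exp(2\pi\mathrm i/l)$. For small $t>0$, the point $F(\xi t)$ solves (9) with $\nu=t^l>0$, and so is real. Hence every $\xi^kF_k$ is real, and $F_k=0$ unless $l$ divides $2k$. This proves that $z_\nu=f(\sqrt\nu)$ with $f$ analytic.

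The orders of vanishing of two partner coordinates of $f$ are nonnegative integers with sum 2, which gives the three orders. If $f(0)$ is strictly complementary, all of them are even. Then $f(-\rho)>0$ for small $\rho>0$, and uniqueness gives $f(-\rho)=f(\rho)$. Thus $z_\nu$ is analytic in $\nu$, and $d^{\mathrm p}=-\nu\,\mathrm dz_\nu/\mathrm d\nu=O(\nu)$. □

## 4. Quadratic convergence

Our main result makes no assumption on the data.

**Theorem 4.1.** *Let $M$ and $q$ be arbitrary, let $w$ be regular (as almost every weight is), and fix one of the predictors. There are $\bar\beta,\bar\mu>0$ such that the algorithm is well defined whenever $0<\beta\le\bar\beta$, $z^0\in\mathcal N_w(\beta)$ and $\mu^0\le\bar\mu$. It then either stops at a solution, or generates iterates that converge to a solution $z^*=\psi(0,w)$, where $\psi$ is the branch containing $z^0$. In the second case:*

(i) *With the affine predictor, $\mu^k\to0$ Q-quadratically if $z^*$ is strictly complementary. Otherwise $\mu^k\to0$ Q-linearly, and $\mu^{k+1}\ge\mu^k/20$ for all large $k$.*

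(ii) *With the predictor of order $m\ge2$, we have $\mu^{k+1}=O((\mu^k)^{(m+1)/2})$. In particular, $m=3$ gives Q-quadratic convergence whether or not $z^*$ is strictly complementary.*

**Proof.** By Theorems 3.4 and 3.5, we have $\sigma\ge\sigma_0$ and $\delta\le\Delta$ on $\mathcal T$, for some $\Delta\ge1$. Let $K$ be as in Lemma 2.3, and put $c=1/(32\sqrt n(1+\Delta))$. Take $\bar\mu=\varepsilon^2/(1+\Delta)$, and take $\bar\beta\le\varepsilon/2$ so small that Lemma 2.3 applies and $nK^2\bar\beta\le c/2$. One further restriction on $\bar\beta$ is made below.

Suppose that $z^k\in\mathcal N_w(\beta)$, $\mu^k\le\bar\mu$, and $\hat z^k$ is not a solution. The predictor curve up to $\hat z^k$ lies in $\mathcal N_w(2\beta)$ and has $\mu\le(1+\Delta)\mu^k$, so it lies in $\mathcal T$. By Lemma 2.3, so does the corrector segment, and $z^{k+1}\in\mathcal N_w(\beta)$. By (3),
$$\mu^{k+1}\le(1+nK^2\beta^2)(1-c\beta)\mu^k\le(1-c\beta/2)\mu^k .$$
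By induction the algorithm is well defined, and $\mu^k\to0$ at least Q-linearly.

The branches are continuous, distinct and finite in number. Hence a continuous curve of solutions $z\in\Omega$ of $\Phi(z)=\rho^2w'$, with $(\rho,w')$ varying continuously in the range of Theorem 3.4(i), stays on one branch. So all $z^k$ and $\hat z^k$ lie on the same branch $\psi$. Let $(B,J,N)$ be its partition and $z^*=\psi(0,w)$. Recall that $z^*$ is strictly complementary exactly when $J=\emptyset$.

The first inequality of (3), Theorem 3.5 and $\mu^{k+1}\le2\hat\mu^k$ give (ii) and the quadratic rate in (i). Now consider the affine predictor with some $j\in J$. Since the step length is at most 1, Theorem 3.5(ii) gives $\hat x_j^k\hat s_j^k\ge x_j^ks_j^k/5$ for large $k$. Also $\omega_j(z^k)\ge\frac34w_j$ and $\omega_j(\hat z^k)\le\frac32w_j$. Therefore $\hat\mu^k\ge\mu^k/10$ and $\mu^{k+1}\ge\mu^k/20$.

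It remains to prove that $z^k\to z^*$. For linear programs and monotone problems, results of this kind are due to [2, 7]. Write $y=(x_B,s_N)$. All other coordinates tend to zero, and the coordinates of $y$ are bounded away from zero on the branch. By Theorem 3.5,
$$\hat y^k=y^k+O(\sqrt{\mu^k}).$$

Apply the continuity argument above to the segment (5), with $\rho=\sqrt{\hat\mu^k}$ held fixed. It gives
$$z^{k+1}=\psi(\sqrt{\hat\mu^k},w'),\qquad w'=w+\Phi(d^{\mathrm c})/\hat\mu^k .$$
For $j\notin J$, the number $\Phi(d^{\mathrm c})_j/(\hat x_j^k\hat s_j^k)$ is the product of the relative changes in a coordinate of $y$ and in its partner. The second factor is at most $K\beta$ in absolute value, by (4). So $|w_j'-w_j|=O(\beta\|y^{k+1}-\hat y^k\|)$ for $j\notin J$. Since $\psi$ is Lipschitz and $\psi(0,w')$ does not depend on $w'_J$, there is $C$, independent of $\beta$ and $k$, such that
$$\|y^{k+1}-y^*\|\le C\sqrt{\mu^k}+C\beta\big(\|y^{k+1}-y^*\|+\|y^k-y^*\|\big).$$
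We require $C\bar\beta\le\frac13$ for every branch. Then $\|y^{k+1}-y^*\|\le\frac12\|y^k-y^*\|+O(\sqrt{\mu^k})$, so $y^k\to y^*$. □

Suppose that $M$ is monotone and a strictly complementary solution exists. Then $w=e$ is regular, and $z^*$ is strictly complementary by [8]. So, for narrow neighborhoods, part (i) contains the local result of [29].

The numbers $\bar\beta$ and $\bar\mu$ are not known in advance. For $P_0$-matrices we can do without them, under the condition used for global convergence in [14]:

(A4) $\Omega\ne\emptyset$, and for every $t$ the set of feasible points with $x^{\mathrm T}s\le t$ is bounded.

**Safeguarded variant.** Given $z^0\in\Omega$, set $w=\omega(z^0)$ and $\beta=w_{\min}/4$. Use the predictor of order $m\ge2$. At iteration $k$, call a point $z$ *acceptable* if
$$z\in\mathcal N_w(\beta)\qquad\text{and}\qquad\mu(z)\le\min\{2\hat\mu^k,\ \tfrac12(\mu^k+\hat\mu^k)\}.$$
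Take the usual corrector step if it produces an acceptable point and
$$\hat\mu^k\le(\mu^k)^{(m+1)/2}/\beta^2. \tag{10}$$
Otherwise halve $\beta$, and apply damped Newton steps to $\Phi(z)=\hat\mu^kw$, starting at $\hat z^k$, until an acceptable point $z^{k+1}$ is reached. Each damped step minimizes $\|\Phi-\hat\mu^kw\|$ over the step lengths in $[0,1]$ that preserve feasibility.

**Theorem 4.2.** *Assume (A3) and (A4). For all $z^0\in\Omega$ outside a proper algebraic subset of $\{s=Mx+q\}$, the safeguarded variant is well defined and takes only finitely many damped steps in total. Either it stops at a solution, or $\mu^k\to0$ and $\mu^{k+1}=O((\mu^k)^{(m+1)/2})$. For $m=3$ the convergence is Q-quadratic.*

**Proof.** By (A3), $S+XM$ is nonsingular on $\Omega$. Thus $\sigma>0$ on $\Omega$, and $\Phi(\Omega)$ is open. With $R$ as in Theorem 3.2, the polynomial $R\circ\Phi$ is therefore not identically zero on $\{s=Mx+q\}$. Assume that $R(\Phi(z^0))\ne0$, so that $w$ is regular.

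We first show that each run of damped steps ends. Put $r=\Phi(z)-\hat\mu^kw$. The steps stay among the feasible points with $\|r\|\le\frac12w_{\min}\hat\mu^k$, which form a compact subset of $\Omega$ by (A4). On this set, a Newton step of length $t$ leaves a residual of norm at most $(1-t+Ct^2)\|r\|$, for a constant $C$. So a fixed small $t$ preserves positivity and reduces $\|r\|$ by a fixed factor. Hence $\omega(z)\to w$ and $\mu(z)\to\hat\mu^k$. Since $0<\hat\mu^k<\mu^k$ by (3), an acceptable point is reached. The variant is thus well defined, and $\mu^k$ decreases.

Next, the set $\{z\in\mathcal N_w(\varepsilon):\mu(z)\le\mu^0\}$ is contained in the union of $\mathcal T$ and a compact subset of $\Omega$. By Theorems 3.4 and 3.5 and continuity, there are $\sigma_1,C_1>0$ such that
$$\sigma\ge\sigma_1\qquad\text{and}\qquad\delta\le C_1\mu^{(m-1)/2}$$
on this set. In particular $\delta$ is bounded there. For sufficiently small $\beta$, Lemmas 2.2 and 2.3 show that the corrected point $z^+$ lies in $\mathcal N_w(\beta)$ and that
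$$\hat\mu^k\le C_2(\mu^k)^{(m+1)/2}/\beta,\qquad\mu^k-\hat\mu^k\ge\beta\mu^k/C_2,\qquad\mu(z^+)-\hat\mu^k\le C_2\beta^2\hat\mu^k,$$
with $C_2$ independent of $k$ and $\beta$. Below a fixed threshold for $\beta$, these inequalities imply (10) and the acceptability of $z^+$. So $\beta$ is halved only finitely often.

If $\mu^k$ had a positive limit, the iterates would stay in a compact subset of $\Omega$, on which $\delta$ is bounded. The second inequality of (3) and acceptability would then force $\mu^k$ to decrease geometrically, a contradiction. Hence $\mu^k\to0$. After the last halving, (10) and acceptability give $\mu^{k+1}\le2(\mu^k)^{(m+1)/2}/\beta^2$. □

## 5. Concluding remarks

For generic weights, the local behavior of the central path and of the predictor–corrector algorithm on an arbitrary LCP is the same as on a monotone one. Three qualifications apply.

First, for a general matrix the path need not reach small gaps, and then Theorem 4.1 has no admissible starting point. It does reach them for the optimality conditions of any quadratic program, convex or not, over a bounded set $\{u\ge0:Au\ge b\}$ with a strictly feasible point. In that case the path consists of the stationary points of the weighted logarithmic barrier function, together with their multipliers, and a minimizer exists for every barrier parameter. Our results therefore describe these barrier trajectories, for almost all weights, without any second-order condition.

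Second, strict complementarity in Theorem 4.1(i) must refer to the limit. The problem $s_1=1-x_1$, $s_2=x_1+x_2$ has the strictly complementary solution $x=(1,0)$. Yet for every $w$, one arc of its path ends at $x=(0,0)$, where $x_2=s_2=0$.

Third, the condition on the weights in Theorems 3.4 and 3.5 cannot be omitted, and neither can (A3) in Theorem 3.6.

**Proposition 5.1.** *For every odd $l\ge3$ there is an LCP of size $l+1$ with the following property. An arc of its $e$-central path ends at a strictly complementary solution, but along this arc $\|d^{\mathrm p}\|$ has exact order $\mu^{1/l}$, and every affine predictor step leaves a gap of at least a constant times $\mu^{1+1/l}$. There is also an LCP of size $l+2$ with a bounded arc of its $e$-central path on which one variable has exact order $\mu^{1/l}$.*

**Proof.** The function
$$h(t)=\frac{l!\,(t-1)^l}{t(t+1)\cdots(t+l)}$$
vanishes at infinity and has residue $-1$ at $0$. Hence $g(t)=1/t+h(t)$ has the form $\sum_{j=1}^lc_j/(t+j)$. For $l=3$ the coefficients are $24,-81,64$. Let $n=l+1$, and define the LCP by
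$$s_n=\sum_{j=1}^lc_jx_j,\qquad s_j=j+x_n+s_n\quad(j\le l).$$
For $t>1$, put
$$x_n=\frac1{g(t)},\qquad s_n=t-x_n=\frac{t\,h(t)}{g(t)},\qquad\mu=x_ns_n,\qquad s_j=t+j,\qquad x_j=\frac{\mu}{t+j}.$$
This point is strictly feasible and has $Xs=\mu e$. As $t\downarrow1$, we have $\mu\sim(t-1)^l/(l+1)$, $x_n-1\sim t-1$ and $s_j\to1+j$. So the limit is a strictly complementary solution.

The Newton system is nonsingular for $t>1$ near 1. To see this, let $(u,v)\in\mathcal V$ satisfy $Su+Xv=0$, and put $\eta=u_n+v_n$. Then $v_j=\eta$ and $u_j=-\mu\eta/(t+j)^2$ for $j\le l$. It follows that $v_n=\mu g'\eta$ and $u_n=-g'\eta/g^2$, so
$$\eta\,(1+g'/g^2-\mu g')=0 .$$
For $t>1$ near 1, we have $1+g'/g^2=\mathrm ds_n/\mathrm dt>0$ and $g'<0$. Hence $\eta=0$ and $(u,v)=0$.

Consequently $d^{\mathrm p}=-\mu\,\mathrm dz/\mathrm d\mu$. Its components for $x_n,s_1,\dots,s_l$ are all asymptotic to $-(t-1)/l$. By (1), the component for each of their partners is asymptotic to the negative of that partner. So $\|d^{\mathrm p}\|$ has order $\mu^{1/l}$, and every entry of $\Phi(d^{\mathrm p})$ is positive and of order $\mu^{1+1/l}$. The gap decreases along the predictor, so for $\theta\le1$ it is at least $e^{\mathrm T}\Phi(d^{\mathrm p})$. This proves the first assertion.

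For the second, append a pair of variables with $s_{n+1}=x_n-1$. On the corresponding arc, $s_{n+1}$ has order $\mu^{1/l}$ and $x_{n+1}=\mu/s_{n+1}\to0$. □
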